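\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage[english]{babel}
\usepackage[mathcal]{eucal}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ansc}{\chi_{\mathrm{Ansc}}\left\langle(\xi_n)_n\right\rangle}

\title[A direct proof of the approach theoretic Anscombe theorem]{A direct proof of the approach theoretic Anscombe theorem and of its application in biostatistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove Berckmoes' approach theoretic version of Anscombe's theorem from the definitions, by integrating one pointwise inequality. We also derive its application to the sample mean after a group sequential trial from the central limit theorem alone.
\end{abstract}

\maketitle

\section{Introduction}

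A limit theorem need not survive when its index is replaced by a random one. Anscombe's theorem gives conditions under which it does, and we begin by recalling them.

Throughout, $(X,d)$ is a separable metric space, $\xi$ and $(\xi_n)_n$ are random variables with values in $X$, and $(N_n)_n$ are random variables with values in $\mathbb{N}$, all on one probability space. Weak convergence is written $\stackrel{w}{\rightarrow}$, and convergence in probability $\stackrel{\PP}{\rightarrow}$. For $\delta > 0$, the random variable
$$M_n(\delta) = \max\left\{d(\xi_n,\xi_m) \mid m \in \mathbb{N},\ |m-n| \leq \delta n\right\}$$
records how much the sequence moves near time $n$. Anscombe's condition is the requirement that, for every $\epsilon > 0$,
$$\inf_{\delta > 0} \limsup_{n \rightarrow \infty} \PP[M_n(\delta) \geq \epsilon] = 0.$$
The classical result goes back to \cite{A52}.

\begin{thm}[Anscombe]\label{thm:classical}
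Assume that
\begin{itemize}
\item[(a)] $N_n/k_n \stackrel{\PP}{\rightarrow} 1$ for some positive real numbers $k_n \rightarrow \infty$,
\item[(b)] Anscombe's condition holds for $(\xi_n)_n$.
\end{itemize}
If $\xi_n \stackrel{w}{\rightarrow} \xi$, then $\xi_{N_n} \stackrel{w}{\rightarrow} \xi$.
\end{thm}

For later developments we refer to the survey \cite{G12}. Berckmoes \cite{B16} used approach theory (\cite{L15}) to turn Theorem \ref{thm:classical} into an inequality which needs no hypotheses: the defect of the conclusion is at most the sum of the defects of the three assumptions. His proof, the only earlier one known to us, is a short estimate for closed sets which rests on a quantitative portmanteau theorem (\cite{BLV11},\cite{L15}). In section 2, we prove the same inequality without any portmanteau theorem, quoting only bounded convergence. In section 3, we give a short proof of the application to group sequential trials in \cite{B16}.

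The tools are classical. Separating the event that $N_n$ is far from $k_n$ from the event that the sequence oscillates near $k_n$ is Anscombe's idea, and is also used in \cite{B16}. The auxiliary map in our proof is a variant of the Pasch--Hausdorff Lipschitz envelope (\cite{H19}). Lipschitz test functions are a standard way to compare nearby random variables (\cite{V98}, Theorem 2.7), and on the real line they appear in the approach theoretic setting in \cite{BM16}, Lemma 4.4. Our contribution is to choose the envelope so that the theorem reduces to a single pointwise inequality.

\section{The approach theoretic version of Anscombe's theorem}

The three defects are measured as in \cite{B16}. The Anscombe index is
$$\Ansc = \sup_{\epsilon > 0} \inf_{\delta > 0} \limsup_{n \rightarrow \infty} \PP[M_n(\delta) \geq \epsilon].$$
Writing $\mathcal{C}(X,[0,1])$ for the continuous maps from $X$ to $[0,1]$, the limit operators for weak convergence and for convergence in probability are
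\begin{align}
\lambda_w(\xi_n \rightarrow \xi) &= \sup_{f \in \mathcal{C}(X,[0,1])} \limsup_{n \rightarrow \infty} \left|\E[f(\xi_n)] - \E[f(\xi)]\right|,\label{eq:lambdaw}\\
\lambda_{\PP}(\xi_n \rightarrow \xi) &= \sup_{\epsilon > 0} \limsup_{n \rightarrow \infty} \PP[d(\xi_n,\xi) \geq \epsilon].\nonumber
\end{align}
Formula (\ref{eq:lambdaw}) is the first of the five equivalent expressions for $\lambda_w$ listed in \cite{B16}. We will not need the other four.

\begin{thm}[\cite{B16}, Theorem 2.1]\label{thm:main}
For all $\xi$, $(\xi_n)_n$, and $(N_n)_n$ as in section 1,
\begin{equation}
\lambda_w(\xi_{N_n} \rightarrow \xi) \leq \lambda_w(\xi_n \rightarrow \xi) + \Ansc + \inf_{(k_n)_n} \lambda_{\PP}\left(\frac{N_n}{k_n} \rightarrow 1\right),\label{eq:main}
\end{equation}
where $(k_n)_n$ ranges over the sequences of positive reals tending to $\infty$.
\end{thm}

\begin{proof}
Fix such a sequence $(k_n)_n$, a map $f \in \mathcal{C}(X,[0,1])$, and $\epsilon,\delta > 0$. Put $j_n = \lceil k_n \rceil$ and
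$$f_\epsilon(x) = \sup_{y \in X} \min\left\{f(y),\, 2 - d(x,y)/\epsilon\right\}.$$
As a supremum of $1/\epsilon$-Lipschitz maps, $f_\epsilon$ is continuous. The minimum equals $f(y)$ if $d(x,y) \leq \epsilon$ and is negative if $d(x,y) > 2\epsilon$, so
\begin{equation}
\sup_{d(x,y) \leq \epsilon} f(y) \leq f_\epsilon(x) \leq \sup_{d(x,y) \leq 2\epsilon} f(y).\label{eq:sandwich}
\end{equation}
Hence $f_\epsilon \in \mathcal{C}(X,[0,1])$, and $f_\epsilon \rightarrow f$ pointwise as $\epsilon \downarrow 0$.

As soon as $k_n \geq 2/\delta$, we have the pointwise inequality
\begin{equation}
f(\xi_{N_n}) \leq f_\epsilon(\xi_{j_n}) + 1_{\{M_{j_n}(\delta) \geq \epsilon\}} + 1_{\{|N_n/k_n - 1| \geq \delta/2\}}.\label{eq:pointwise}
\end{equation}
This is clear if one of the indicators is $1$. If both are $0$, then $|N_n - j_n| \leq \delta k_n/2 + 1 \leq \delta j_n$, so $d(\xi_{j_n},\xi_{N_n}) < \epsilon$, and (\ref{eq:sandwich}) applies.

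Take expectations in (\ref{eq:pointwise}). Since $j_n \rightarrow \infty$, a superior limit along $(j_n)_n$ is at most the superior limit along all integers, and we get
\begin{align*}
\limsup_{n \rightarrow \infty} \E[f(\xi_{N_n})] \leq{}& \E[f_\epsilon(\xi)] + \lambda_w(\xi_n \rightarrow \xi)\\
&+ \limsup_{n \rightarrow \infty} \PP[M_n(\delta) \geq \epsilon] + \lambda_{\PP}(N_n/k_n \rightarrow 1).
\end{align*}
Take the infimum over $\delta$, and then let $\epsilon \downarrow 0$. By bounded convergence,
\begin{multline}
\limsup_{n \rightarrow \infty} \left(\E[f(\xi_{N_n})] - \E[f(\xi)]\right)\\
\leq \lambda_w(\xi_n \rightarrow \xi) + \Ansc + \lambda_{\PP}(N_n/k_n \rightarrow 1).\label{eq:onesided}
\end{multline}
Replacing $f$ by $1-f$ bounds the opposite difference. As $f$ and $(k_n)_n$ were arbitrary, (\ref{eq:main}) follows.
\end{proof}

Under the assumptions of Theorem \ref{thm:classical}, each term on the right in (\ref{eq:main}) is $0$, so the classical theorem has been proved as well.

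Let us indicate what has been saved. The proof in \cite{B16} uses the identity
$$\lambda_w(\xi_n \rightarrow \xi) = \sup_{F \textrm{ closed}} \limsup_{n \rightarrow \infty} \left(\PP[\xi_n \in F] - \PP[\xi \in F]\right)$$
in both directions: once for $(\xi_n)_n$, to pass from test functions to closed sets, and once for $(\xi_{N_n})_n$, to come back. The usual argument for the first direction approximates indicators by continuous maps, and that for the second integrates over level sets and invokes Fatou's lemma. In between, $F$ is enlarged to an $\epsilon$-neighborhood, which must be shrunk again. Above, the one map $f_\epsilon$ replaces all three steps. Nothing is lost by avoiding closed sets: the proof of (\ref{eq:onesided}) only uses that $f$ is upper semicontinuous, so it also covers $f = 1_F$.

\section{The application in biostatistics}

In a group sequential trial, interim results decide whether more data are collected, so that the sample size is random (\cite{BLS13}). We consider the two-stage model of \cite{B16}.

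Let $X_1, X_2, \ldots$ be independent copies of a real random variable with mean $0$ and variance $1$, write $K_n = X_1 + \cdots + X_n$, and fix $C > 0$. The final sample size is
$$N_n = \begin{cases} n & \textrm{if } |K_n| \geq C\sqrt{n},\\ 2n & \textrm{if } |K_n| < C\sqrt{n}.\end{cases}$$
(In \cite{B16} this rule is stated as a conditional law, which determines $N_n$ almost surely.) The mean is estimated by $\widehat{\mu}_{N_n} = K_{N_n}/N_n$.

For normal observations, the asymptotic normality of this estimator is studied in \cite{BIM17} and \cite{BIM18}. For general observations, Theorem \ref{thm:trial} below is obtained in \cite{B16} from Theorem \ref{thm:main}, after verifying Anscombe's condition with Kolmogorov's inequality and computing the infimum in (\ref{eq:main}). All of this can be bypassed. Because $N_n$ has only two possible values, the elementary coupling inequality suffices.

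Put $\xi_n = K_n/\sqrt{n}$, let $Z$ be standard normal, and let $p = \PP[|Z| < C]$.

\begin{lem}\label{lem:coupling}
If $f : \mathbb{R} \rightarrow [0,1]$ is Borel measurable and $\E[f(\xi_n)] \rightarrow \E[f(Z)]$, then
$$\limsup_{n \rightarrow \infty} \left|\E[f(\xi_{N_n})] - \E[f(Z)]\right| \leq \min\{p,1-p\}.$$
\end{lem}

\begin{proof}
For $r \in \{1,2\}$, the variables $\xi_{N_n}$ and $\xi_{rn}$ agree on $\{N_n = rn\}$, so
$$\left|\E[f(\xi_{N_n})] - \E[f(\xi_{rn})]\right| \leq \PP[N_n \neq rn].$$
By the central limit theorem, the right-hand side tends to $p$ if $r = 1$ and to $1-p$ if $r = 2$. In both cases $\E[f(\xi_{rn})] \rightarrow \E[f(Z)]$.
\end{proof}

\begin{thm}[\cite{B16}, Theorem 3.4]\label{thm:trial}
In the above model,
$$\lambda_w\left(K_{N_n}/\sqrt{N_n} \rightarrow Z\right) \leq \min\{p,1-p\}.$$
\end{thm}

\begin{proof}
By the central limit theorem, Lemma \ref{lem:coupling} applies to every map in $\mathcal{C}(\mathbb{R},[0,1])$.
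\end{proof}

The lemma also applies to $f = 1_{[-B,B]}$ with $B > 0$, and gives
$$\limsup_{n \rightarrow \infty} \left|\PP\left[|\widehat{\mu}_{N_n}| \leq B/\sqrt{N_n}\right] - \PP[|Z| \leq B]\right| \leq \min\{p,1-p\}.$$
Thus we recover the conclusion of \cite{B16} on confidence intervals: asymptotically, the interval $\widehat{\mu}_{N_n} \pm B/\sqrt{N_n}$ covers the true mean with a probability that is within $\min\{p,1-p\}$ of its nominal level.

\begin{thebibliography}{BIM18}
\bibitem[A52]{A52} Anscombe, F. J. (1952) {\em Large-sample theory of sequential estimation.} Proc. Cambridge Philos. Soc. 48, 600--607.
\bibitem[BLS13]{BLS13} Bartroff, J.; Lai, T. L.; Shih, M.-C. (2013) {\em Sequential experimentation in clinical trials. Design and analysis.} Springer, New York.
\bibitem[B16]{B16} Berckmoes, B. (2016) {\em An approach theoretic version of Anscombe's theorem with an application in biostatistics.} arXiv:1612.05104.
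\bibitem[BIM17]{BIM17} Berckmoes, B.; Ivanova, A.; Molenberghs, G. (2017) {\em On the sample mean after a group sequential trial.} arXiv:1706.01291.
\bibitem[BIM18]{BIM18} Berckmoes, B.; Ivanova, A.; Molenberghs, G. (2018) {\em On asymptotic normality in estimation after a group sequential trial.} arXiv:1805.03825.
\bibitem[BLV11]{BLV11} Berckmoes, B.; Lowen, R.; Van Casteren, J. (2011) {\em Distances on probability measures and random variables.} J. Math. Anal. Appl. 374, no. 2, 412--428.
\bibitem[BM16]{BM16} Berckmoes, B.; Molenberghs, G. (2016) {\em Approximate central limit theorems.} arXiv:1612.07950.
\bibitem[G12]{G12} Gut, A. (2012) {\em Anscombe's theorem 60 years later.} Sequential Anal. 31, no. 3, 368--396.
\bibitem[H19]{H19} Hausdorff, F. (1919) {\em \"Uber halbstetige Funktionen und deren Verallgemeinerung.} Math. Z. 5, 292--309.
\bibitem[L15]{L15} Lowen, R. (2015) {\em Index analysis. Approach theory at work.} Springer, London.
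\bibitem[V98]{V98} van der Vaart, A. W. (1998) {\em Asymptotic statistics.} Cambridge University Press, Cambridge.
\end{thebibliography}

\end{document}
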